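# The Worst-Case Loss of Rounding an m-Circle in Hyper-graph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete hyper-graph matching (Yan et al., CVPR 2015) replaces an order-$m$ matching score by a relaxed score of $m$ separate permutations. The iteration ends in an $m$-circle, which must then be turned into one permutation. We determine the exponential rate of the loss in this step, for nonnegative super-symmetric tensors that vanish on conflicting correspondences. In the worst case over such tensors of all sizes, every method loses a factor of at least $m^m/m!$. We give a randomized rounding that loses at most $(m^m/m!)\,e^{O(m^{6/7})}$ in expectation, so the optimal loss is $e^{m+o(m)}$. For the same tensors, the worst-case gap of the doubly stochastic relaxation lies between $1.207^{m-1}$ and $2^m$, which is exponentially smaller.

The main tool is a new rounding theorem. Every fractional matching $x$ with entries at most $\delta$ can be rounded so that each matching $S$, of any size, is contained in the output with probability at least $\prod_{f\in S}e^{-28\delta^{1/5}}x_f$.

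## 1. Introduction

Hyper-graph matching seeks a node correspondence that maximizes a sum of order-$m$ affinities. Many solvers optimize over fractional assignments and round at the end. Yan et al. [1] object that the loss in this rounding is unknown, and propose to stay in the discrete domain.

Their method HDGA performs block ascent on a relaxed score of $m$ permutations. Under a no-ties assumption it ends in a periodic path, the *$m$-circle*. Its adaptive version HADGA perturbs the tensor until the circle collapses to a fixed point.

The collapse is itself a rounding step, and the convergence theorem of [1] does not say how much score survives it. We ask how much *any* mechanism could guarantee. For nonnegative, conflict-free affinities (Assumption 1) we prove the following.

i) The optimal worst-case loss is $e^{m+o(m)}$, with an upper bound independent of the number of nodes. HADGA itself, started on a third-order circle, can lose the whole score.

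ii) The corresponding loss for doubly stochastic matrices is also exponential in $m$, but is at most $2^m$. By this measure the discrete relaxation is exponentially looser than the continuous one.

iii) A fractional matching with small entries can be rounded so that all joint probabilities are nearly as large as under independent sampling. The loss per edge tends to zero with the largest entry.

The lower bound in i) adapts the classical polarization example. The difficulty is to prove that its exponent cannot be raised. Standard ways of resolving conflicts between rows and columns lose a further constant per edge, which changes the exponent. Result iii) is what removes this loss.

## 2. Related Work

The closest work is [1] and the multilinear framework of Nguyen et al. [2, 3]. The latter adds a term that is constant on permutations and makes the multilinear and original maxima coincide. That statement concerns the modified tensor. The ratio studied here concerns the given one.

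The constant $m^m/m!$ is classical in comparing a polynomial with its multilinear form, and He, Li and Zhang [4] use polarization in discrete polynomial optimization. If only rows are constrained, averaging the $m$ assignments and sampling rows independently attains this constant. With two-way constraints, averaging followed by random greedy rounding gives $(2m)^m/m!=(2e)^{m+o(m)}$. We know of no earlier bound with base $e$.

Existing results on random matchings control other quantities:

- Dependent rounding [5] gives exact marginals and negative correlation at a node.
- The scheme of [6] gives concentration of linear functions.
- Contention resolution [7] bounds the survival of single edges.
- Hard-core distributions [8] make distant edges nearly independent.
- Spread measures [9] bound joint probabilities from above.

We need lower bounds for every matching, however large and however placed.

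Our process borrows gradual matching with rescaling from the Rödl nibble [10]. Discarding nodes to equalize their removal rates is also a known device, used for instance in [11]. Rounding by correlated random steps appears in [12]. The new ingredients are the *shake* move below and the potential used to analyze it.

## 3. Algorithms and Loss Analysis

### 3.1. Preliminaries and Notations

Both hyper-graphs have $n$ nodes, and $m\ge2$. A correspondence is an edge of $K_{n,n}$, and a permutation is a perfect matching or its indicator vector. Write
$$H(x_1,\dots,x_m)=\sum_{f_1,\dots,f_m}H_{f_1\dots f_m}\,x_1(f_1)\cdots x_m(f_m).$$

**Assumption 1.** *$H$ is nonzero, nonnegative and super-symmetric. It vanishes on every tuple in which two distinct edges share a node.*

Repeated edges, which encode lower-order terms, are allowed. Conflicting tuples never contribute to the score of a permutation, and allowing them would make the gaps below infinite.

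Let $\mathrm{OPT}=\max_p H(p,\dots,p)$ over permutations. Define
$$\gamma_m=\sup_{n,H,x}\frac{H(x,\dots,x)}{\mathrm{OPT}},\qquad \Gamma_m=\sup_{n,H,p_1,\dots,p_m}\frac{H(p_1,\dots,p_m)}{\mathrm{OPT}},$$
where $H$ satisfies Assumption 1, $x$ is doubly stochastic and the $p_i$ are permutations. The second numerator is the relaxed score of [1], which HDGA maximizes over one argument at a time.

For nonnegative edge weights, the *load* of a node is the total weight of its edges. A *fractional matching* has all loads at most 1. The nodes covered by a matching $S$ form the set $V(S)$. Our algorithms return matchings, which are completed to permutations arbitrarily. Completion cannot lower the score.

### 3.2. Proposed Rounding Algorithms

The baseline is the standard random greedy method.

> **Algorithm 1: Greedy$(y,t)$.** Give each edge $f$ an independent exponential time of rate $y_f$. Scan the edges with time at most $t$ in increasing order. Add an edge to $M$ if both its ends are free.

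**Lemma 1.** *Let $y$ have loads $B_v$. For a matching $S$ and a node set $Y$ disjoint from $V(S)$,*
$$\Pr[S\subseteq M,\ Y\cap V(M)=\emptyset]\ \ge\ \prod_{v\in Y}e^{-tB_v}\prod_{uv\in S}y_{uv}\int_0^te^{-(B_u+B_v)a}\,da .$$

**Proof.** Condition on the times $a_f\le t$ of the edges $f\in S$. Give both ends of $f$ the deadline $a_f$, the nodes of $Y$ the deadline $t$, and all other nodes the deadline 0. It suffices that every other edge comes after the deadlines of both its ends. For an edge of rate $y$ and deadlines $a,a'$, this has probability at least $e^{-y(a+a')}$. The density of $a_f$ is at least $y_fe^{-2y_fa_f}$. Multiply and integrate. ∎

In particular, for a fractional matching $x$, Greedy$(x,\infty)$ satisfies
$$\Pr[S\subseteq M]\ge\prod_{f\in S}(x_f/2).\tag{1}$$

**Theorem 1.** *Under Assumption 1, $\big(\tfrac{1+\sqrt2}{2}\big)^{m-1}\le\gamma_m\le2^m$.*

**Proof.** The distinct edges of a tuple in the support of $H$ form a matching of size at most $m$. Since $x_f\le1$, applying (1) to each tuple gives the upper bound.

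For the lower bound take $m$ disjoint 6-cycles, so that $n=3m$, and put $x=1/2$ on their edges. Let $a_j,b_j,c_j,d_j$ be the variables of four consecutive edges of cycle $j$. Every matching satisfies $b_j+c_j+a_jd_j\le1$. Define
$$F_0=1,\qquad F_1=b_1+c_1,\qquad F_j=(b_j+c_j)F_{j-1}+a_jd_jF_{j-2}.$$
The polynomial $F_m$ has nonnegative coefficients, and its monomials are matchings of size $m$. It is therefore the score of a tensor satisfying Assumption 1.

By induction, $F_m\le1$ on permutations. At $x$ we have $F_0=F_1=1$ and $F_j=F_{j-1}+F_{j-2}/4$. Hence $F_m(x)\ge((1+\sqrt2)/2)^{m-1}$. ∎

A constant loss per edge is thus unavoidable in general. The next algorithm shows that it disappears when the entries are small. Below, $\ell_v$ is the current load of $v$, and $x_{uv}=0$ if $uv$ is not an edge. Deleting a node sets the weights of its edges to zero.

> **Algorithm 2: Shaken Rounding.** The input is $\sigma\in(0,1/10]$ and a fractional matching $x$ with entries at most $\kappa=\sigma^3$. Start with $M=\emptyset$. While nodes remain, choose one of the following moves with probability proportional to its rate.
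>
> - *Match* $f$, at rate $x_f$: add $f$ to $M$ and delete its ends.
> - *Drop* a remaining node $v$, at rate $1-\ell_v$: delete $v$.
> - *Grow* an edge $f$ with $x_f>0$, at rate $1/\kappa$: multiply $x_f$ by $1+\kappa$.
> - *Shake* at a remaining node $w$, at rate $1/(2\sigma)$ for each sign: simultaneously multiply every $x_{uv}$ by $1\pm(x_{uw}+x_{vw})$, with the same sign throughout.
>
> After each move, *clip*. Replace every $x_f$ by $\min(x_f,\kappa)$. Then, for each node in turn whose load exceeds 1, divide the weights of its edges by that load.

**Theorem 2.** *Let $x$ be a fractional matching in a finite graph, with all entries at most $\delta$. There is a random matching $M$ such that every matching $S$ satisfies*
$$\Pr[S\subseteq M]\ \ge\ e^{-28\delta^{1/5}|S|}\prod_{f\in S}x_f .$$

The average of an $m$-circle may have both small and large entries, so we round the two kinds separately. For $J\subseteq[m]$ let $k_f(J)=|\{i\in J:f\in p_i\}|$, and put $k_f=k_f([m])$.

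> **Algorithm 3: Circle Rounding.** The input is $p_1,\dots,p_m$. Put $\rho=m^{-1/7}$.
>
> 1. Add the same $m$ disjoint dummy edges, on new nodes, to every $p_i$.
> 2. Call $f$ *heavy* if $k_f>2/\rho^2$ and *light* otherwise. Let $L_v$ be the sum of $k_f/m$ over the heavy edges at $v$.
> 3. On light edges put $x_{uv}=(k_{uv}/m)\,e^{\min(L_u,L_v)}$. Round $x$ to $M_1$ by Theorem 2.
> 4. Independently, put each $i\in[m]$ in $J$ with probability $\rho$. On heavy edges put $y_f=(k_f(J)/\rho+\rho k_f)/m$. Let $M_2=\mathrm{Greedy}(y,1)$.
> 5. Take $M_2$ together with the edges of $M_1$ that avoid $V(M_2)$. Discard the dummy edges.

**Theorem 3.** *Under Assumption 1, there is an absolute constant $C$ such that*
$$\frac{m^m}{m!}\ \le\ \Gamma_m\ \le\ \frac{m^m}{m!}\,e^{Cm^{6/7}}.$$
*The lower bound is approached by $m$-circles of HDGA. The upper bound is achieved in expectation by a rounding that does not read $H$. In particular, $\Gamma_m^{1/m}\to e$.*

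The lower bound is proved in Section 4. Theorem 2 and the upper bound are proved in the Appendix.

### 3.3. Implementation Details

**Running time.** When $k$ nodes remain in Algorithm 2, deletions have total rate at least $k/2$, and all moves have total rate $O(k^2/\kappa)$. On $N$ nodes the algorithm therefore stops after $O(N^2/\kappa)$ moves in expectation. Algorithm 3 uses an expected number of real-arithmetic operations polynomial in $n$ and $m$.

**Small orders.** Algorithm 3 is used when $1/\rho\ge1+\ln m$. For the finitely many other orders, use Greedy$(\frac1m\sum_ip_i,\infty)$, which loses at most $(2m)^m/m!$. The improvement in Theorem 3 is asymptotic in $m$.

## 4. Examples and Discussion

**A circle that no method rounds well.** Let $n>2m$, and let $p_i$ be the shift $a\mapsto a+i$ of $\mathbb Z_n$, for $i=1,\dots,m$. Set $H=1$ on all orderings of matchings consisting of one edge from each $p_i$, and $H=0$ elsewhere.

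Given the other $m-1$ shifts, the gradient is positive exactly on $p_i$. So the shifts form an $m$-circle of HDGA, with a unique maximizer at each step. Choosing edges one at a time shows that its relaxed score is at least $(n-2m)^m$.

A permutation with $n_i$ edges in $p_i$ has score $m!\prod_in_i\le m!\,(n/m)^m$. Letting $n\to\infty$ proves the lower bound of Theorem 3.

**HADGA can lose everything.** In this example take $m=3$ and $n\ge7$ odd, and start on the circle. As in the experiments of [1], perturb by $\alpha H^{(2)}$, where $H^{(2)}$ indicates the triples with exactly two equal entries. Let $\{i,j,k\}=\{1,2,3\}$.

Given $p_j$ and $p_k$, the gradient equals a constant $c_i>0$ on $p_i$, equals $\alpha n$ on $p_j\cup p_k$, and vanishes elsewhere. The union $p_j\cup p_k$ is a single cycle, so its only perfect matchings are $p_j$ and $p_k$. Given $p_j$ twice, the gradient is $3\alpha(n-1)$ on $p_j$ and $\alpha n$ elsewhere.

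Hence, if the accumulated $\alpha$ avoids the three values $c_i/n$, every iterate is one of the three shifts. Each has original score zero, although the circle has relaxed score $(1-o(1))n^3$.

**Standard roundings do not give Theorem 2.** Take $d$ rows $U$ and $d$ columns $U'$, joined by a perfect matching $S$. Join $U$ completely to $d-1$ new columns, and $U'$ completely to $d-1$ new rows. Weight $1/d$ on all these edges is doubly stochastic.

Every permutation in the support uses exactly one edge of $S$. So any rounding that preserves marginals gives probability zero to each pair from $S$. Greedy contains $S$ only if each edge of $S$ precedes its $2d-2$ neighboring edges. This has probability $(2d-1)^{-d}$, a loss of nearly 2 per edge.

**The loss in Theorem 2 is at least polynomial in $\delta$.** Take a $d$-regular bipartite graph without 4-cycles, with weights $\delta=1/d$. Suppose that $\Pr[S\subseteq M]\ge(\lambda/d)^{|S|}$ for all its matchings $S$.

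Fix a node $v$. Consider its $d$ edges, and the $(d-1)^d$ matchings of size $d$ that cover all its neighbors while avoiding $v$. No matching contains two of these objects. Therefore
$$1\ge\lambda+\lambda^d(1-1/d)^d\ge\lambda+\lambda^d/4 .$$
If $1-\lambda\le(\ln d)/(4d)$, then $\lambda^d\ge d^{-1/2}$, a contradiction for large $d$. So the loss per edge is $\Omega(\delta\ln(1/\delta))$.

**Further discussion.** By multilinearity and the Birkhoff–von Neumann theorem, the discrete relaxed optimum is at least the doubly stochastic optimum on every instance. Theorems 1 and 3 show that the worst-case gaps differ exponentially: $\Gamma_m/\gamma_m\ge(e/2)^{m-o(m)}$. They also give $\Gamma_m>\gamma_m$ for all $m\ge6$. These statements compare relaxed scores with achievable ones. They do not say which relaxation is easier to optimize.

## 5. Conclusion and Future Work

Under Assumption 1, the optimal worst-case loss of turning an $m$-circle into a permutation is $e^{m+o(m)}$. Two-way constraints therefore have the same exponent as one-way constraints here, although they cause an exponential gap in the continuous relaxation. The exact growth rate of $\gamma_m$, the value of $\Gamma_3$, and the best power of $\delta$ in Theorem 2 remain open.

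## Appendix: Proofs of Theorems 2 and 3

Lemma 2 shows that a potential attached to each matching $S$ is a submartingale of Algorithm 2, which gives Theorem 2. Lemma 3 then handles heavy edges and gives Theorem 3.

### A. The potential

Put $\varphi(x)=x\exp(-2\sqrt{x/\kappa})$ for $0\le x\le\kappa$, and $\varphi(x)=\varphi(\kappa)$ for $x>\kappa$. Define $\psi$ by
$$\psi(0)=0,\qquad \psi'(\ell)=\min\{1,\ \max\{0,(\ell-1+\sigma)/\sigma\}\}.$$
Then $\psi$ is nondecreasing, $\psi(1)=\sigma/2$, and
$$\psi(\ell+d)\le\psi(\ell)+\psi'(\ell)d+d^2/(2\sigma).\tag{2}$$
Fix a matching $S$. In a given state let $T=S\setminus M$ and $Z=V(T)$, and define
$$\Phi=\prod_{f\in T}e^{-25\sigma}\varphi(x_f)\ \prod_{v\in Z}e^{-\psi(\ell_v)}\ \in[0,1].$$

**Lemma 2.** *$\Phi$ is a submartingale of Algorithm 2.*

**Proof.** First, clipping never decreases $\Phi$. Capping an entry preserves $\varphi$ and lowers loads. Dividing the weights at $v\in Z$ by $\ell>1$ loses at most a factor $\ell$ in one $\varphi$, and gains $e^{\ell-1}\ge\ell$ from $\psi(\ell_v)$. Dividing at $v\notin Z$ changes no edge of $T$. We may thus evaluate the new potential $\Phi'$ before clipping.

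We may assume $\Phi>0$ and $s=|T|\ge1$. We must show that
$$\Delta:=\sum_{\text{moves}}\text{rate}\cdot(\Phi'/\Phi-1)\ge0 .$$

*Notation.* Let $A=(x_{uv})$. This matrix is symmetric, with entries at most $\kappa$ and row sums at most 1. For $f\in T$ put
$$\omega_f=1-\sqrt{x_f/\kappa},\qquad \Omega=\sum_{f\in T}(1-\omega_f).$$
We use the following vectors indexed by nodes. Products of vectors are entrywise.

- $z$ is the indicator of $Z$, and $\zeta=Az$.
- $\alpha_v=z_v\psi'(\ell_v)$, and $\beta=A\alpha$.
- $\beta^{\rm in}=z\beta$ and $\beta^{\rm out}=(1-z)\beta$.
- $\omega_v=\omega_f$ if $v$ is an end of $f\in T$, and $\omega_v=0$ outside $Z$.

All of them have entries in $[0,1]$ and sum at most $2s$.

Suppose that a move multiplies each $x_f$ by $1+b_f$, with $|b_f|\le1/2$, and changes the loads by $d_v$. The derivative of $t\mapsto\ln\varphi(e^t)$ is $\frac12$-Lipschitz and equals $\omega_f$ at $t=\ln x_f$. Also $\ln(1+b)\ge b-b^2$ and $|\ln(1+b)|\le2|b|$. Together with (2), this gives
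$$\ln\frac{\Phi'}{\Phi}\ge\sum_{f\in T}(\omega_fb_f-2b_f^2)-\sum_{v\in Z}\Big(\alpha_vd_v+\frac{d_v^2}{\sigma}\Big).\tag{3}$$

*Grow moves.* By (3) and $e^t-1\ge t$, their contribution to $\Delta$ is at least
$$s-\Omega-\langle\alpha,\ell\rangle-(2\kappa+2\kappa^2/\sigma)s.\tag{4}$$

*Shake moves.* A shake at $w$ has
$$b_{uv}=\pm(A_{uw}+A_{vw}),\qquad d_v=\pm\big(\ell_vA_{vw}+(A^2)_{vw}\big).$$
The right side of (3) is then $\pm r_w-E_w$, where
$$r=A(\omega-\ell\alpha-\beta),\qquad E_w=2\sum_{f\in T}b_f^2+\frac1\sigma\sum_{v\in Z}d_v^2 .$$
We have $|b_f|,|d_v|\le2\kappa$. For fixed $w$, we have $\sum_{f\in T}|b_f|\le1$ and $\sum_v|d_v|\le2$, so $E_w\le8\sigma^2$. For fixed $f$ or $v$, the sum of $|b_f|$ or $|d_v|$ over $w$ is at most 2, so $\sum_wE_w\le16\sigma^2s$.

Now $e^{-E_w}\cosh r_w-1\ge r_w^2/4-E_w$, and $r$ vanishes on deleted nodes. Hence the shakes contribute at least
$$\frac{\|r\|_2^2}{4\sigma}-16\sigma s.\tag{5}$$

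*Deletions that miss $Z$.* Let $D$ be the deleted set of one or two nodes, and write $\beta(D)$ and $\zeta(D)$ for sums over $D$. Loads only fall, so (2) gives
$$\ln(\Phi'/\Phi)\ge\max\{0,\ \beta(D)-\sigma^2\zeta(D)\}.$$
On $[0,2]$ the function $t+t^2/2$ is 3-Lipschitz and at most $e^t-1$. Therefore
$$\Phi'/\Phi-1\ge\beta(D)+\tfrac12\beta(D)^2-3\sigma^2\zeta(D).$$
These moves delete a remaining node $w\notin Z$ at total rate $1-\zeta_w$. For $D=\{u,v\}$ we have $\frac12\beta(D)^2\ge\beta_u\beta_v$. So they contribute at least
$$\langle1-\zeta,\beta^{\rm out}\rangle+\tfrac12\langle\beta^{\rm out},A\beta^{\rm out}\rangle-6\sigma^2s.\tag{6}$$

*Deletions that meet $Z$.* Each node of $Z$ is deleted at rate 1, and an edge inside $Z$ is counted at both its ends. The total rate of these moves is therefore $2s-\frac12\langle z,\zeta\rangle$.

For a move that does not match an edge of $T$, use $\Phi'\ge0$. Matching $f=uv\in T$ removes the factors of $f$, $u$ and $v$ from $\Phi$. By (2), it raises the logarithm of the remaining factors by at least $\beta_u+\beta_v-2\kappa-2\sigma^2$. Since $x_f/\varphi(x_f)=e^{2(1-\omega_f)}$,
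$$x_f\,\Phi'/\Phi\ \ge\ 1+25\sigma+2(1-\omega_f)+\beta_u+\beta_v-4\sigma^2 .$$
These moves thus contribute at least
$$-s+\tfrac12\langle z,\zeta\rangle+25\sigma s+2\Omega+\langle1,\beta^{\rm in}\rangle-4\sigma^2s.\tag{7}$$

*Summation.* Add (4)–(7), using $\langle1,\beta\rangle=\langle\alpha,\ell\rangle$ and $\sigma\le1/10$. This yields
$$\Delta\ge7.5\,\sigma s+\Omega+\frac{\|r\|_2^2}{4\sigma}+\frac Q2,\tag{8}$$
where
$$Q=\langle z,\zeta\rangle+\langle\beta^{\rm out},A\beta^{\rm out}\rangle-2\langle\zeta,\beta^{\rm out}\rangle .$$

It remains to show that the other terms pay for a negative $Q$. Put
$$q=\zeta-\beta-A\beta,\qquad \tau=z+\alpha+\beta^{\rm in}-\beta^{\rm out}.$$
Symmetry of $A$ gives three identities:
$$\begin{aligned}
\langle q,z\rangle&=\langle z,\zeta\rangle-\langle z,\beta\rangle-\langle\zeta,\beta\rangle,\\
\langle q,\alpha\rangle&=\langle z,\beta\rangle-\langle\alpha,\beta\rangle-\|\beta\|_2^2,\\
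\langle q,\beta^{\rm in}-\beta^{\rm out}\rangle&=\langle\zeta,\beta^{\rm in}-\beta^{\rm out}\rangle-\|\beta^{\rm in}\|_2^2+\|\beta^{\rm out}\|_2^2-\langle\beta^{\rm in},A\beta^{\rm in}\rangle+\langle\beta^{\rm out},A\beta^{\rm out}\rangle .
\end{aligned}$$
Their sum is
$$\langle q,\tau\rangle=Q-\langle\alpha,\beta\rangle-2\|\beta^{\rm in}\|_2^2-\langle\beta^{\rm in},A\beta^{\rm in}\rangle\ \le\ Q.$$

Next, write
$$q=r+A(z-\omega)-A\big((1-\ell)\alpha\big).$$
The vector $A(z-\omega)$ is nonnegative with sum at most $2\Omega$. The vector $A((1-\ell)\alpha)$ is nonnegative with sum at most $2\sigma s$, because $\alpha_v>0$ forces $\ell_v>1-\sigma$. Since $-1\le\tau_v\le3$,
$$Q\ge\langle r,\tau\rangle-2\Omega-6\sigma s.$$
Finally, $\|\tau\|_2^2\le3\|\tau\|_1\le18s$, so
$$\frac{\|r\|_2^2}{4\sigma}+\frac{\langle r,\tau\rangle}2\ge-\frac{\sigma\|\tau\|_2^2}4\ge-4.5\,\sigma s.$$
Substituting the last two bounds in (8) gives $\Delta\ge0$. ∎

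**Proof of Theorem 2.** Put $\sigma=\delta^{1/5}$. If $\sigma>1/10$, then $e^{-28\sigma}<1/2$ and (1) suffices.

Otherwise run Algorithm 2. It stops almost surely, and at that time $\Phi$ is the indicator of $S\subseteq M$. As $\Phi$ is a bounded submartingale, $\Pr[S\subseteq M]$ is at least its initial value. Initially $\sqrt{x_f/\kappa}\le\sigma$ and $\psi(\ell_v)\le\sigma/2$. That value is therefore at least $\prod_{f\in S}e^{-28\sigma}x_f$. ∎

### B. Rounding a circle

For a matching $S$ with $|S|\le m$, let $\pi(S)$ be the probability that a uniformly random injection $c:S\to[m]$ satisfies $f\in p_{c(f)}$ for all $f\in S$. Call such an injection *valid*.

**Lemma 3.** *Algorithm 3, with the small-order rule of Section 3.3, satisfies*
$$\Pr[S\subseteq M]\ge\pi(S)\,\frac{m!}{m^m}\,e^{-O(m^{6/7})}$$
*for every matching $S$ with $|S|\le m$. The implied constant is absolute.*

**Proof.** For the small orders, $\pi(S)\le(m^m/m!)\prod_{f\in S}(k_f/m)$, so (1) suffices.

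Now let $1/\rho\ge1+\ln m$, and consider the output before the dummy edges are discarded. Padding $S$ with dummy edges preserves $\pi(S)$ and can only lower $\Pr[S\subseteq M]$. We may therefore assume $|S|=m$ and $\pi(S)>0$. Let $S_1$ and $S_2$ be the light and heavy parts of $S$, and put $\eta=|S_2|/m$.

*Counting valid injections.* Among the sets $I\subseteq[m]$ of size $|S_2|$, choose one with the most valid bijections $S_2\to I$. For $f\in S_2$ write $k'_f=k_f(I)\ge1$. Brègman's theorem [13] states that a square 0/1 matrix with positive row sums $k_i$ has permanent at most $\prod_i(k_i!)^{1/k_i}$. Assigning the light edges first gives
$$m!\,\pi(S)\le\prod_{f\in S_1}k_f\ \prod_{f\in S_2}(k'_f!)^{1/k'_f}.\tag{9}$$

*Light edges.* The load of $x$ at $v$ is at most $(1-L_v)e^{L_v}\le1$, and its entries are at most $2e\rho^5$. By Theorem 2,
$$\ln\Pr[S_1\subseteq M_1]\ge\sum_{uv\in S_1}\Big(\ln\frac{k_{uv}}m+\min(L_u,L_v)\Big)-O(\rho m).\tag{10}$$

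*Heavy edges.* Let $\mathcal E$ be the event that $M_2$ contains $S_2$ and avoids $V(S_1)$. Condition on $J\subseteq I$, which has probability at least $(1-\rho)^m=e^{-O(\rho m)}$. All expectations below are conditional on this event.

Each $p_i$ has one edge at $v$, and $|I|=\eta m$. So the load $B_v$ of $y$ satisfies
$$\mathbb EB_v\le\min(\eta,L_v)+\rho.$$
Apply Lemma 1 with $Y=V(S_1)$ and the bound $\int_0^1e^{-ba}\,da\ge e^{-b/2}$. Jensen's inequality over $J$ then gives
$$\begin{aligned}
\ln\Pr[\mathcal E]&\ge\sum_{f\in S_2}(\mathbb E\ln y_f-\eta)-\sum_{uv\in S_1}\big(\eta+\min(L_u,L_v)\big)-O(\rho m)\\
&=\sum_{f\in S_2}(\mathbb E\ln y_f-1)-\sum_{uv\in S_1}\min(L_u,L_v)-O(\rho m).
\end{aligned}\tag{11}$$

Fix $f\in S_2$ and put $k=k'_f$. The variable $k_f(J)$ is binomial with parameters $k$ and $\rho$. For $X=(k_f(J)+1)/\rho$ we have
$$\mathbb E[1/X]=\frac{1-(1-\rho)^{k+1}}{k+1},$$
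so $\mathbb E\ln X\ge\ln(k+1)$. Since $f$ is heavy, $my_f\ge X+1/\rho$. Convexity of $t\mapsto\ln(e^t+1/\rho)$ now yields
$$\exp\big(\mathbb E\ln(my_f)\big)\ge k+1+1/\rho\ge k+2+\ln k\ge e\,(k!)^{1/k}.\tag{12}$$
The last step uses $k!\le e\sqrt k\,(k/e)^k$ and $e^t\le1+2t$ on $[0,1]$.

*Combination.* The events $S_1\subseteq M_1$ and $\mathcal E$ are independent, and together they imply $S\subseteq M$. When (10) and (11) are added, the terms $\min(L_u,L_v)$ cancel. The factor $e$ in (12) cancels the $-1$ in (11). Hence
$$\Pr[S\subseteq M]\ge m^{-m}e^{-O(\rho m)}\prod_{f\in S_1}k_f\prod_{f\in S_2}(k'_f!)^{1/k'_f}.$$
The lemma follows from (9), since $\rho m=m^{6/7}$. ∎

**Proof of the upper bound in Theorem 3.** Group the tuples in the support of $H$ by their multiset of edges. The tensor is constant on each group. If $S$ is the underlying matching of a group, then at most a fraction $\pi(S)$ of its tuples satisfy $f_i\in p_i$ for all $i$. Therefore
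$$H(p_1,\dots,p_m)\le\sum_{f_1,\dots,f_m}H_{f_1\dots f_m}\,\pi(\{f_1,\dots,f_m\}),$$
where the sum runs over the support of $H$. By Lemma 3, the rounded permutation $p$ satisfies
$$\mathrm{OPT}\ \ge\ \mathbb E\,H(p,\dots,p)\ \ge\ \frac{m!}{m^m}\,e^{-O(m^{6/7})}\,H(p_1,\dots,p_m).\qquad∎$$
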